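# Two-sided split duality for triangulated county maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A plan with $k$ districts has at least $k-c$ county splits, where $c$ is the maximum number of county clusters. This inequality, known as weak split duality, can be arbitrarily loose. We prove a converse in the county-level model, where a county's population may be shared freely among the districts that enter it. If the clusters of a maximum clustering are triangulated and have block diameter at most $d$, then $(1+d/2)(k-c)$ splits suffice, whatever the populations and the number of counties. The factor is best possible for $d=1$ and for every even $d$. For triangulated county graphs without cut vertices and $k\ge3$, the worst case is exactly $\lfloor(3k-5)/2\rfloor$ splits.

## 1. Introduction

Many states ask map drawers to keep counties whole as far as contiguity and population balance allow. To argue that a map splits too much, one needs to know how much splitting these two requirements force.

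The standard tool is a *county clustering*. This is a partition of the counties into connected sets $C_1,\dots,C_c$ with positive integer sizes $k_1,\dots,k_c$ summing to $k$, where the population of $C_j$ is suitable for $k_j$ districts. If $c$ is maximum, then every plan has at least $k-c$ splits. This is *weak split duality* (Carter et al. 2020; Shahmizad and Buchanan 2023, Theorem 1). The case of equality is called *strong split duality*. Shahmizad and Buchanan observed equality in all 140 of their US instances. They also built two-district instances in which the gap is arbitrarily large.

Their examples are trees with long chains of cut vertices. Are cut vertices the only obstacle? Consider four small counties forming two triangles with a common edge. Put a large county inside each triangle and beyond each of the four outer edges, and ask for five districts. If the large counties have equal populations, each district needs people from two of them, so it must pass through a small county. Two districts therefore share a small county. As we will see, five splits are needed, while weak duality gives four.

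So the gap can be positive on a triangulated map without cut vertices. How large can it be? Can the clusters bound the number of splits from above? We answer both questions in the county-level model. On such maps, the folklore guarantee of $k-1$ splits must be replaced by $\lfloor(3k-5)/2\rfloor$ for $k\ge3$. When the clusters of a maximum clustering are triangulated and have block diameter at most $d$, the minimum number of splits $s^*$ satisfies
$$k-c\;\le\;s^*\;\le\;(1+d/2)(k-c).$$

**Outline.** Section 2 reviews earlier work and fixes the model. Section 3 states the theorems and gives the extremal instances. Section 4 develops the construction, and Section 5 uses it to prove the theorems. Section 6 lists open questions.

## 2. Background and Literature Review

### 2.1. Splits and Connected Partitions

Carter et al. (2020) divide a cluster of size $k_j$ using $k_j-1$ splits, provided that their merging procedure meets no exceptional configuration. Shahmizad and Buchanan (2023) find such divisions by integer programming, one instance at a time. Later work finds plans with far fewer than $k-1$ splits (Buchanan et al. 2023) and maximizes the number of whole counties (Shahmizad and Buchanan 2025). Without contiguity, $k-1$ sharings always suffice; see Sandomirskiy and Segal-Halevi (2022) for this theme in fair division.

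Graph theory gives related results when few parts are required. A $k$-connected graph has a partition into $k$ connected parts of prescribed sizes (Győri 1978, Lovász 1977), and a plane triangulation has one for $k\le6$ (Diwan and Kurhekar 2002). Our cases $k\le4$ are weighted relatives of such results. Our contribution is the bound for arbitrary $k$. Short spanning walks in triangulations (Asano et al. 1980) also yield plans, but with a number of splits that may grow with the number of counties. We know of no earlier upper bound for triangulated maps that depends only on $k$.

Two of our ingredients are adapted from earlier work. The peeling in Section 4.2 follows the boundary inductions of Whitney (1931) and de Fraysseix et al. (1990). The extremal instances use the classical device of placing a vertex in every face, together with a separator count like that of Igarashi and Zwicker (2021).

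### 2.2. Terminology and Notation

Let $G$ be a connected graph on the county set $C$, with populations $p_v\ge0$. The district bounds $0<L\le U$ satisfy $kL\le p(C)\le kU$. A cluster of size $k_j$ must satisfy $k_jL\le p(C_j)\le k_jU$. We write $X+x$ for $X\cup\{x\}$.

**Definition 1.** A *plan* consists of connected sets $D_1,\dots,D_k$ covering $C$ and numbers $z_{vj}\ge0$, with $z_{vj}=0$ for $v\notin D_j$, such that
$$\sum_j z_{vj}=p_v\quad(v\in C),\qquad L\le\sum_v z_{vj}\le U\quad(1\le j\le k).$$
It has $\sum_j|D_j|-|C|$ *splits*. The minimum number of splits is $s^*$.

This is the county-level model behind the *Sketch* step of Shahmizad and Buchanan, without their auxiliary restrictions. For fixed sets $D_j$ it is a transportation problem, so integer data admit an integer $z$. Every tract-level plan induces a plan with the same splits, so our lower bounds hold at every resolution. Our upper bounds concern Definition 1 and do not address drawing the lines inside a county. Some divisibility assumption is needed, since indivisible tracts may admit no balanced plan.

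A *near-triangulation* is a 2-connected simple plane graph whose bounded faces are triangles. A *piece* is a near-triangulation or a single edge. A *chord* is a non-outer edge joining two outer vertices. We use three standard facts about a near-triangulation $N$.

- **(F1)** A chord divides $N$ into two near-triangulations, and it is an outer edge of both.
- **(F2)** Deleting an outer vertex without chords leaves a piece. The neighbors of the deleted vertex form a path on the new boundary.
- **(F3)** If $\Delta$ is the set of vertices inside a triangle $xyz$, then $N-\Delta$ is a near-triangulation, and $N[\Delta+x+y]$ is a piece with outer edge $xy$.

**Definition 2.** A connected graph is *triangulated* if it has a plane drawing whose bounded faces are all triangles. The *block distance* between two vertices is the number of blocks whose edges are used by a path between them. The *block diameter* is the largest block distance.

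Each block of a triangulated graph with at least one edge is a piece, and each cut vertex is outer in every block containing it. Near-triangulations have block diameter 1. Trees are triangulated, and their block diameter is their usual diameter. On a map, triangular faces correspond to points where exactly three counties meet.

## 3. Split Duality

Fix a maximum clustering $(C_1,\dots,C_c)$ with sizes $(k_1,\dots,k_c)$.

**Theorem 1 (Two-sided split duality).** *If every cluster of size at least 2 induces a triangulated graph of block diameter at most $d$, then*
$$k-c\le s^*\le(1+d/2)(k-c).$$

**Theorem 2 (No cut vertices).** *If every cluster of size at least 2 induces a triangulated graph without cut vertices, then*
$$s^*\le k-c+\sum_{j=1}^c\max\left\{0,\left\lfloor\frac{k_j-3}{2}\right\rfloor\right\}.$$
*In particular, strong split duality holds if these clusters also have size at most 4. Moreover, for each $k\ge3$, the largest value of $s^*$ over all instances in which $G$ is a near-triangulation is $\lfloor(3k-5)/2\rfloor$.*

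The lower bound in Theorem 1 is the known one. The county-district incidence graph of a plan with $s$ splits has $|C|+k$ vertices and $|C|+s$ edges. It therefore has at least $k-s$ components, and these form a clustering.

The next proposition shows that the upper bounds are tight, and that a hypothesis on the faces is needed.

**Proposition 1 (Extremal instances).** *There are instances with positive populations, $L<U$, and $c=1$ in which:*

1. *$G$ is a near-triangulation and $s^*\ge\lfloor(3k-5)/2\rfloor$, for any $k\ge3$;*
2. *$G$ is a tree of diameter $d$ and $s^*\ge(1+d/2)(k-1)$, for any $k\ge2$ and even $d\ge2$;*
3. *$G$ is planar and 2-connected, $k=5$, and $s^*$ is arbitrarily large.*

*Proof.* In each graph we choose $k+1$ pairwise nonadjacent *large* counties of population $kM$. All other counties have population 1. With $n=|C|$ and $M>(k+1)n$, let $L=(k+1)M-n$ and $U=(k+1)M+n$.

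Suppose that $i\ge1$ districts together take all of $j$ large counties and nothing from the other large counties. Then $|i(k+1)M-jkM|\le(k+1)n<M$. Hence $i(k+1)=jk$, which forces $i=k$. The same calculation for a cluster gives $c=1$. It also shows that the bipartite graph joining each district to the large counties from which it takes people is connected. This graph has at least $2k$ edges, so the large counties account for at least $k-1$ splits. Since $kM+n<L$, every district contains two large counties.

For (1), triangulate a polygon with $h=\lceil(k+3)/2\rceil$ vertices, called hubs. Add a vertex in each triangle and beyond each outer edge, joined to the corresponding hubs. Choose the large counties among these $2h-2\ge k+1$ vertices. Every district contains a hub, so the hubs account for at least $k-h$ splits. The total is at least $2k-1-h=\lfloor(3k-5)/2\rfloor$.

For (2), join $k+1$ paths with $d/2$ edges at a common end, and make the leaves large. A district containing a leaf contains its entire path. So the center and each of the $d/2$ layers around it account for at least $k-1$ splits each.

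For (3), subdivide each edge of $K_4$ with $2\ell+1$ vertices, and make the middle one large. Each district contains a branch vertex and two of the three half-edges leading from it to large counties. Two of the five districts do so at the same branch vertex. They share a half-edge, so $s^*\ge\ell$. □

## 4. Constructing Plans with Few Splits

We line up the county populations, cut the line into districts, and add counties to make the districts connected. A quantity called *credit* tracks the cost. A cut earns one unit, and using a county an extra time costs two.

### 4.1. Sweep

Let $K$ be a set of vertices with weights $w\ge0$. A *cut set* is a set of $q$ numbers $t_1<\dots<t_q$ in $(0,w(K))$, none of which is the weight of a subset of $K$. An ordering of $K$ gives its vertices consecutive intervals whose lengths are their weights. A set of consecutive vertices *holds* the cuts in its interval. This depends on whether the set is placed first, last, or next after some other set.

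**Definition 3.** A *sweep of $K$ from $a$ to $b$* is an ordering of $K$ together with connected vertex sets $D_0\ni a,\ D_1,\dots,D_q\ni b$, subject to one condition. A vertex that is preceded by $i$ cuts and holds $j$ cuts must lie in $D_i,\dots,D_{i+j}$. The *credit* of the sweep is
$$q+2|K|-2\sum_{i=0}^q(|D_i|-1).$$

The sets $D_i$ may contain vertices outside $K$. The credit has the parity of $q$. The following rules are immediate from the definition.

- **(R1)** A sweep ending at $b$ can be followed by one starting at $b$, by uniting the last set of the first with the first set of the second. Each inherits the cuts in its interval, and the resulting credit is at least the sum. A vertex may be *repeated* if one of its two listings has weight zero. Removing a zero-weight listing costs 2.
- **(R2)** Suppose that $X$ holds no cut, $y\notin X$, and $X+y$ is connected. Then $D_0=X+y$ sweeps $X$ from any vertex of $X+y$ to $y$ with credit 0. We say that $X$ is *absorbed*.
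- **(R3)** A single vertex holding $q$ cuts has a sweep to itself with credit $q+2$. An edge gives a sweep of the empty set with credit $-2$.

**Lemma 1.** *Let $H$ be a graph of population $W>0$, and let $q=m-1$. Suppose that, for every cut set of the form $t_i=(1-\varepsilon)iW/m$ with $1\le i\le q$, the set $V(H)$ has a sweep in $H$ with credit at least $\gamma$. Then $H$ can be divided into $m$ districts of population $W/m$ with at most $(3q+2-\gamma)/2$ splits.*

*Proof.* These numbers form a cut set for all but finitely many $\varepsilon\in(0,1)$. Give $D_i$ the population between $t_i$ and $t_{i+1}$, where $t_0=0$ and $t_m=W$. The definition of credit gives $\sum_i|D_i|-|V(H)|\le(3q+2-\gamma)/2$. There are finitely many choices for $(D_0,\dots,D_q)$. Let $\varepsilon\to0$ along a sequence on which this choice is constant and the allocations converge. □

### 4.2. Peel

A *peel* of a near-triangulation $R$ is a triple $(x,F,f)$ such that $x$ has no chords in $R-F$ and one of the following holds:

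- $xf$ is an outer edge and $F=\emptyset$;
- $xf$ is a chord and $F$ is the set of vertices strictly on one side of it.

The peel removes $F+x$. By (F1) and (F2), the remainder is a piece in which $f$ is outer. Also, $R[F+x+f]$ is a piece with outer edge $xf$. In a sequence of peels $(x_i,F_i,f_i)$, a remaining vertex is *exposed* if it is adjacent to a removed vertex $x_i$.

**Lemma 2 (Peeling).** *Let the outer cycle of a near-triangulation $N$ consist of paths $P$ and $Q$ with common ends $y_1\ne y_2$. Suppose that no chord joins inner vertices of $P$ and $Q$. Let $x_1$ be an inner vertex of $P$ whose chords all lead in one direction along $P$. Then there is a sequence of peels starting at $x_1$ such that:*

1. *no vertex of $Q$ is removed, and each $x_i$ with $i>1$ is exposed when it is removed;*
2. *if $F_i\neq\emptyset$, then $x_if_i$ is a chord of $N$ with both ends on $P$, and $x_i$ is an inner vertex of $P$;*
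3. *at the end, the boundary consists of $Q$ and an induced path $A$ of exposed vertices from $y_1$ to $y_2$.*

*In particular, if $y_1y_2$ is an edge of $N$, then $A$ is this edge.*

*Proof.* First peel $x_1$, taking for $f_1$ its farthest neighbor along $P$ in the direction of its chords. We maintain that the boundary consists of $Q$, subpaths $P_i$ of $P$ from $y_i$ to $z_i$, and an exposed path $A$ from $z_1$ to $z_2$. The path $A$ has at least one edge, and its inner vertices are not outer vertices of $N$.

If two nonconsecutive vertices of $A$ are adjacent, choose such a pair as close along $A$ as possible. By planarity, a vertex between them has no chord. Peel it with $F=\emptyset$.

Otherwise $A$ is induced. Stop if $z_1=y_1$ and $z_2=y_2$. If not, note that a vertex $z_i\ne y_i$ has no chord to $A$ or to an inner vertex of $Q$. A chord from $z_1$ to $P_2-z_2$ would cross a chord from $z_2$ to $P_1-z_1$. Hence, for some $i$ with $z_i\ne y_i$, all chords at $z_i$ end on $P_i$. Peel $z_i$, taking for $f$ its farthest neighbor on $P_i$.

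By (F2), both kinds of peel preserve the description of the boundary. Each removes a vertex, so the process ends. □

The set of vertices removed up to any stage is connected, because each $F_i+x_i$ is connected.

### 4.3. Pass

Let $a\ne b$ be outer vertices of a piece $N$. A *passage* from $a$ to $b$ is a sweep of $V(N)-b$ from $a$ to $b$ within $N$. A *loop* at $b$ is a sweep of $V(N)-b$ from $b$ to $b$ within $N$. To *pass through $Y$ from $x$ to $y$* is to use a passage of $N[Y+x+y]$.

The two outer $a$–$b$ paths are *sides* 1 and 2, each ordered from $a$ to $b$. A *chord to side $i$* is one that ends at an inner vertex of that side. The pair $(a,b)$ is *one-sided* if $ab$ is not a chord and neither $a$ nor $b$ has chords to both sides. The ends of an outer edge are one-sided.

**Proposition 2.** *For every piece $N$, distinct outer vertices $a,b$, weights, and cut set for $V(N)-b$ with $q$ cuts:*

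1. *there is a passage from $a$ to $b$ with credit at least 0;*
2. *if $q\ge1$ and $(a,b)$ is one-sided, there is one with credit at least 1; if $a$ also has weight zero and no chords, we may require that $a$ lies only in $D_0$;*
3. *there is a loop at $b$ with credit at least $-1$, and with credit 0 if $q=0$.*

Before the proof, we record one more rule, which follows from (R1) and (R3).

- **(R4)** Suppose that $a$ holds $j$ cuts when placed first. Sweeping $a$, and then using a passage in which $a$ has weight zero, adds $j$ to the credit of that passage.

*Proof.* We use induction on $|V(N)|$. The case $q=0$ is (R2), and the case of an edge is (R3). So let $N$ be a near-triangulation and let $q\ge1$. Every appeal to (1)–(3) below concerns a smaller piece, except in the proof of (3).

**Claim.** *Apply Lemma 2 to a near-triangulation with at most $|V(N)|$ vertices. Suppose that $b\in Q$ has no chord to an inner vertex of $P$. If the removed set holds a cut when placed first, then there is a passage from $x_1$ to $b$ with credit at least 1.*

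List the sets $F_i+x_i$ in order, and take the first that holds a cut. We may assume that $f_i\ne b$. For $F_i\ne\emptyset$ this follows from Lemma 2(2), and for $F_i=\emptyset$ either outer neighbor of $x_i$ can serve as $f_i$. Absorb the earlier sets, ending at $x_i$. Pass through $F_i$ to $f_i$, with credit at least 1 by (2). Finish by applying (1) to the remainder. This proves the claim.

**Proof of (2).** Name the sides so that side 2 has an inner vertex and $b$ has no chord to side 1. Let $v$ be the first inner vertex of side 2 adjacent to $b$. Apply Lemma 2 with $x_1=a$, taking for $Q$ the part of side 2 from $v$ to $b$. Its hypotheses and those of the Claim hold by one-sidedness and planarity.

If the removed set holds a cut, use the Claim. Otherwise absorb it, ending at $v$, and apply (2) to the remainder, in which $vb$ is an outer edge. If $a$ has weight zero and no chords, then in either case it is absorbed at the start and never used again.

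**Proof of (3).** Take an outer edge from $b$, and return to $b$ by (2). The credit is at least $-2+1$.

**Proof of (1).** Suppose that no passage has nonnegative credit. By (R4) we may assume that $w(a)=0$, and we set $w(b)=0$. Passages can now be reversed without changing their credit, so the roles of $a$ and $b$ are symmetric. In each case below we construct a passage with nonnegative credit, which is a contradiction.

*Step 1: Both $a$ and $b$ have chords to both sides.*

Suppose that $a$ has no chord to side 1. First let $ab$ not be a chord. After renaming the sides if necessary, side 2 has an inner vertex. Let $u$ be the last inner vertex of side 2 adjacent to $a$. There is a peel $(a,F,u)$. Pass through $F$ and then through the remainder, using (1) twice.

Now let $ab$ be a chord, with vertex sets $Y_1,Y_2$ strictly on its two sides. If $Y_2$ holds no cut when placed first, absorb it at $a$ and apply (1) to $N-Y_2$. Otherwise pass through $Y_2$ to $b$, and add a loop of $N[Y_1+b]$, which is a piece by (F2). The credit is at least $1-1$.

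*Step 2: Parity.*

For a chord $au$ with $u\ne b$, its *ear* is the set of vertices strictly on the side away from $b$. Ears at $b$ are defined symmetrically. Place an ear $Y$ at $a$ first. If it holds no cut, absorb it and apply (1) to $N-Y$.

Otherwise, pass through $Y$ to $u$, and then through $N-Y$ to $b$, repeating $a$. The credit is at least $1+0-2=-1$. By parity, it is at least 0 if $q$ is even or if $Y$ holds an even number of cuts. Since ears exist by Step 1, we conclude:

> $q$ is odd. Every ear at $a$ holds an odd number of cuts when placed first, and so does every ear at $b$ when placed last.

*Step 3: There is no cross chord.*

A *cross chord* joins an inner vertex $s_1$ of side 1 to an inner vertex $s_2$ of side 2. Let $\Omega\ni a$ and $\Omega'\ni b$ be the sets strictly on its two sides, and consider the order $\Omega,s_1,s_2,\Omega'$.

Suppose that $\Omega$ and $\Omega'$ both hold an odd number of cuts. Then $s_1$ or $s_2$ holds a cut, and by symmetry we may assume that $s_1$ does. Take a passage of $N[\Omega+s_1+s_2]$ from $a$ to $s_1$, giving $s_2$ weight zero. Its credit is at least 1 by parity. Follow it by a passage of $N-\Omega$, which has credit at least 1 by (R4). Only $s_2$ is repeated, so the total is at least 0.

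By symmetry, then, some cross chord has an even number of cuts in $\Omega$. Cross chords are linearly ordered from $a$ to $b$. Choose $s_1s_2$ to be the first with this property.

*Case 3a: There is an earlier cross chord, or $a$ has a chord to a vertex other than $s_1,s_2$.*

If there is an earlier cross chord, let $yy'$ be the last one, named so that $y\notin\{s_1,s_2\}$. Let $Y$ be the set strictly on its $a$-side. Otherwise, let $ay$ be a chord with $y\notin\{s_1,s_2\}$, let $Y$ be its ear, and put $y'=a$. In both cases $Y$ holds an odd number of cuts. Thus $N[Y+y+y']$ has a passage from $a$ to $y$ with credit at least 1, in which $y'$ has weight zero.

In $N-Y$, the vertex $y$ has no cross chord, so its chords all lead forward along its own side. Apply Lemma 2 from $y$, taking for $Q$ the outer path from $s_1$ through $b$ to $s_2$. This removes $\Omega\setminus Y$, which holds a cut by parity. The Claim gives credit at least 1. Only $y'$ is repeated, so the total is at least 0.

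*Case 3b: Otherwise.*

The chords at $a$ are exactly $as_1$ and $as_2$. Let $\Lambda_1,\Lambda_2$ be their ears, and let $\Delta$ be the set inside the triangle $as_1s_2$. By (F2), $N[\Lambda_2+s_2]$ is a piece. So $\Lambda_2$ can be swept as a loop at $s_2$, with credit at least $-1$.

By planarity, we can name the sides so that $s_1$ has no other cross chord, and so that $s_1$ is adjacent to $b$ only if $s_2$ is. Indeed, if exactly one of them is adjacent to $b$, call it $s_2$. If both are, neither has another cross chord. If neither is, at most one has another cross chord.

Begin by passing through $\Lambda_1$ to $s_1$, with credit at least 1.

Suppose that $\Delta$ holds a cut when placed next. Pass through it to $s_2$, giving $s_1$ weight zero. Add the loop on $\Lambda_2$, and then take a passage of $N-\Omega$ from $s_2$ to $b$. This last passage has an odd number of cuts. With $s_1$ repeated, the total is at least $1+1-1+1-2=0$.

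Otherwise absorb $\Delta$ at $s_1$. Let $f$ be the last neighbor of $s_1$ on side 1, possibly $b$. Then $N-\Omega$ has a peel $(s_1,F,f)$, with remainder $R$. If $F+s_1$ holds no cut when placed next, absorb it, ending at $s_2$. Add the loop on $\Lambda_2$ and a passage of $R$. The total is at least $1-1+0=0$.

If $F+s_1$ holds a cut, pass through $F$ to $f$. The credit so far is at least 2. It remains to sweep $(V(R)-b)\cup\Lambda_2$ from $f$ to $b$ with credit at least $-2$.

- Suppose that $f\ne b$. Add to $N[V(R)\cup\Lambda_2]$ a zero-weight vertex $s'$, drawn in the outer face of $N$. Join it to $s_2$ and to the predecessor and successor of $s_2$ on side 2. This gives a smaller near-triangulation in which $f$ and $b$ are outer. Apply (1), and then replace $s'$ by $s_2$ in every set. The sets stay connected and do not grow, so the credit is at least $-2$.
- Suppose that $f=b$. Then $s_1s_2b$ is a triangle, and $s_2b$ is a chord by Step 1. Pass from $b$ to $s_2$ through the inside of this triangle, which costs at most 2 because the listing of $b$ is removed. Add the loop on $\Lambda_2$, and pass to $b$ through the ear of $bs_2$. That ear holds a cut by Step 2, so the credit is at least $-2-1+1$.

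*Step 4: The remaining configurations.*

On side $i$, let $u_i$ be the last vertex joined to $a$ by a chord, and let $v_i$ be the first vertex joined to $b$ by a chord. By planarity, $u_i$ is no later than $v_i$. Let $\Lambda_i$ and $\Gamma_i$ be the ears of $au_i$ and $bv_i$.

Cases 4a and 4b share an opening. Take a chord $ay$ to side 1, with ear $Y$, and pass through $Y$ to $y$. After paying for a repetition of $a$, the credit is at least $-1$.

If $y=v_1$, put $X=\emptyset$ and let $A$ be the edge $av_1$. Otherwise apply Lemma 2 to $N-Y$ from $y$, taking for $P$ the outer path $a,y,\dots,v_1$. The hypotheses hold because there is no cross chord. Let $X$ be the removed set. If $X$ holds a cut when placed next, the Claim finishes the passage, so assume that it holds none. Put $R=N-Y-X$.

Suppose that $\Gamma_1$ holds no cut when placed after $X$. Absorb both sets, ending at $v_1$, and apply (2) to $R-\Gamma_1$. This is allowed because $v_1b$ is an outer edge and $\Gamma_2$ holds a cut when placed last. The total is at least 0. Therefore:

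> $(*)$ $X$ holds no cut when placed after $Y$, but $\Gamma_1$ holds a cut when placed after $Y\cup X$.

*Case 4a: $ab$ is a chord.*

Let $Y_1,Y_2$ be the sets strictly on its two sides, placed in this order. Since $q$ is odd, we may assume by symmetry that $Y_2$ holds an even number of cuts. This number is positive, because $\Gamma_2\subseteq Y_2$.

Use the opening with $y=u_1$. Absorb $X$, ending at $v_1$, and pass through $\Gamma_1$ to $b$. Since $A$ is induced, (F2) shows that the unswept part of $Y_1$ forms a piece together with $a$ and $b$. Pass through it from $b$ to $a$, at a cost of at most 2 for the listing of $b$. Finally pass through $Y_2$ from $a$ to $b$, with credit at least 2 by (2) and parity. The total is at least $-1+1-2+2=0$.

From now on, $a$ and $b$ are nonadjacent. Call $\Lambda_1$ *open* if $a$ has a chord to side 1 before $v_1$, and *closed* otherwise. If it is closed, then $u_1=v_1$ and $N[\Lambda_1+v_1]$ is a piece, so $\Lambda_1$ can be swept as a loop at $v_1$. Likewise, $\Gamma_2$ is *open* if $b$ has a chord to side 2 after $u_2$. If it is closed, then $u_2=v_2$ and $\Gamma_2$ can be swept as a loop at $u_2$.

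Reversing the direction and exchanging the sides swaps $\Lambda_1$ with $\Gamma_2$ and $\Lambda_2$ with $\Gamma_1$. So three cases remain.

*Case 4b: $\Lambda_1$ and $\Gamma_2$ are open.*

By symmetry, assume that $w(\Lambda_2)\ge w(\Gamma_1)$. Use the opening with $y\ne v_1$. By $(*)$, the set $\Lambda_2$ also holds a cut when placed after $Y\cup X$. Absorb $X$, ending at the exposed vertex $a$. Since $A$ is induced, $(a,\Lambda_2,u_2)$ is a peel of $R$. Pass through $\Lambda_2$ and then through the remainder. The total is at least $-1+1+0=0$.

*Case 4c: $\Lambda_1$ and $\Gamma_2$ are closed.*

Deleting the four ears leaves a near-triangulation with chordless outer cycle $a,v_1,b,u_2$. Delete $a$, divide the result along the chords at $b$, and delete $b$ from each part. By (F1) and (F2), this gives a chain of pieces from $u_2$ to $v_1$, in which consecutive pieces share one outer vertex.

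Pass through $\Lambda_2$, add the loop on $\Gamma_2$, pass along the chain, add the loop on $\Lambda_1$, and pass through $\Gamma_1$. The total is at least $1-1+0-1+1=0$.

*Case 4d: $\Lambda_1$ is open and $\Gamma_2$ is closed.*

The triangles of $N-\Gamma_1$ containing the edge $bv_1$ are nested. Let $bv_1g$ be the largest, and let $\Delta$ be the set inside it. The vertex $g$ is not outer in $N$, by the choice of $v_1$ and the absence of cross chords. Every passage constructed in this case lists $\Delta,v_1,\Gamma_1$ last, in this order.

First suppose that $\Delta$ holds no cut in this position. Let
$$M=N-\Lambda_2-\Gamma_2-\Gamma_1-\Delta-b.$$
This is a near-triangulation. One outer path from $u_2$ to $v_1$ runs through $a$, and the other consists of neighbors of $b$. The vertex $u_2$ has no chord to the first path, since there is no cross chord. The vertex $v_1$ has no chord to the second, by the choice of $g$. So $(u_2,v_1)$ is one-sided in $M$.

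Pass through $\Lambda_2$ and add the loop on $\Gamma_2$, for credit at least 0. If $M-v_1$ holds a cut when placed next, apply (2) to $M$, repeating $a$. This has net credit at least $-1$. Otherwise absorb $M-a-v_1$, ending at $v_1$, which is possible because $M-a$ is connected. Then absorb $\Delta$ and pass through $\Gamma_1$, with credit at least 1. The total is at least 0.

Now suppose that $\Delta$ holds a cut. Take a chord $ay$ to side 1 with $y$ before $v_1$, and pass through its ear $Y$. After paying for a repetition of $a$, the credit is at least $-1$. Apply Lemma 2 to $N-Y$ from $y$, this time taking for $Q$ the outer path from $u_2$ through $b$ to $v_1$. By the Claim, we may assume that the removed set $X$ holds no cut when placed next. The final exposed path $A$ joins $u_2$ to $v_1$. It has at least three vertices, since $u_2v_1$ is not an edge.

The vertex $g$ was not removed. Being adjacent to $b$, it lies in no $F_i$, and it has a chord whenever it lies on the exposed path. As $X$ is connected and avoids $b,v_1,g$, it also avoids $\Delta$. Since $A$ is induced and there is no cross chord, (F2) shows that
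$$R'=N-Y-X-\Gamma_1-\Delta-v_1$$
is a near-triangulation.

If $R'-b$ holds no cut when placed next, absorb $X$ and $R'-b-g$, ending at $g$. Pass through $\Delta$ to $v_1$, and through $\Gamma_1$ to $b$. The total is at least $-1+1+1=1$.

Otherwise, add to $R'$ a zero-weight vertex $x^*$ in the outer face, adjacent to every vertex of $A-v_1$. The result is a near-triangulation smaller than $N$, in which $x^*$ has no chords. One side from $x^*$ to $b$ has only neighbors of $v_1$ as inner vertices. By the choice of $g$, the vertex $b$ has no chord to this side.

Thus (2) gives a passage from $x^*$ to $b$ with credit at least 1, in which $x^*$ lies only in $D_0$. Replace $x^*$ by $X$. This preserves the credit, and it preserves connectivity because $A$ is exposed. Then pass from $b$ through $\Delta$ to $v_1$, paying 2 for the listing of $b$, and pass through $\Gamma_1$ to $b$. The total is at least $-1+1-2+1+1=0$.

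Every case gives a contradiction, so (1) holds. □

## 5. Final Results

A cluster of size 1 needs no splits. For a cluster of size $m\ge2$, put $q=m-1$. We divide it into $m$ districts of equal population, which then lie in $[L,U]$.

### 5.1. Triangulated Clusters

We first describe how to substitute one sweep into another. Suppose that a vertex $v$ carries the total weight of a branch $H_v$ attached at $v$, holds $j$ cuts, and is required to lie in $D_i,\dots,D_{i+j}$. Let $D'_0,\dots,D'_j$ be a sweep of $V(H_v)$ from $v$ to $v$, with credit $\gamma$.

Insert its ordering in place of $v$. Add $D'_0$ to $D_i$ and $D'_j$ to $D_{i+j}$. Replace the intermediate sets, which were required to contain only $v$, by $D'_1,\dots,D'_{j-1}$. The credit changes by at least
$$\gamma-(j+2).\tag{1}$$

**Lemma 3.** *Let $H$ be triangulated, and let $r$ be outer in every block containing it. Suppose that every vertex is within block distance $h$ of $r$. For every cut set with $q$ cuts, $V(H)$ has a sweep from $r$ to $r$ with credit at least $q+2-2hq$.*

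*Proof.* For $h=0$, use (R3). Otherwise sweep $r$ first, and then treat the blocks $B$ containing $r$ in turn. Give each $v\in B-r$ the weight of the branch $H_v$ that it separates from $r$, including $v$ itself.

If $B-r$ holds $q_B$ cuts, Proposition 2(3) gives a loop with credit at least $-q_B$. By induction and equation (1), substituting the branches costs at most $2(h-1)q_B$. Relative to the value $q+2$, each cut outside $r$ therefore costs at most $2+2(h-1)=2h$. □

*Proof of Theorem 1.* It suffices to treat a cluster of block diameter exactly $d$. Consider its vertex-block incidence tree. This tree has diameter $2d$, and its leaves are vertices of the cluster.

If $d=2h$, the center of the tree is a vertex $r$ within block distance $h$ of all vertices. It is a cut vertex unless $d=0$. Lemmas 1 and 3 give at most $(h+1)q$ splits.

If $d=2h+1$, the center is a block $B$, and each branch $H_v$ with $v\in B$ lies within block distance $h$ of $v$. Give each $v$ the weight of its branch. Choose an outer edge $ab$ of $B$, and place $b$ last. Proposition 2(1) and (R3) give a sweep of $V(B)$ with credit at least 2. By Lemma 3 and equation (1), substituting the branches costs at most $2hq$. Lemma 1 gives at most $(h+3/2)q$ splits.

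In both cases the bound is $(1+d/2)(m-1)$. Summing over the clusters proves the theorem. □

### 5.2. Clusters without Cut Vertices

The exact bound uses the freedom to choose both ends of the sweep.

**Lemma 4.** *Let $N$ be a near-triangulation. For every cut set with $q\ge2$ and $t_2\ge2t_1$, the set $V(N)$ has a sweep with credit at least 4.*

*Proof.* We begin with an observation. Start at any outer vertex of a piece, pass to an outer neighbor $b$, and sweep $b$ last. The credit is at least 2, and it is at least 3 if there is a cut, by Proposition 2 and (R3).

Call $Y$ a *flap* of an edge $ss'$ if it is the set strictly on one side of the chord $ss'$, or if $ss'$ is outer and $Y=V(N)-s-s'$. If no flap has weight above $t_1$, absorb the flap of an outer edge $ss'$ at $s$. Then sweep $s$, the edge, and $s'$. The credit is $q+2\ge4$.

Otherwise take an inclusion-minimal flap $Y$ with $w(Y)>t_1$, and let $P$ be the outer path from $s$ to $s'$ through $Y$. As in the proof of Lemma 2, some inner vertex of $P$ has no chord. Peeling from it removes all of $Y$. Take the first set $F_i+x_i$ that holds a cut, and absorb the earlier sets, ending at $x_i$.

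Suppose that $x_i$ holds $j\ge1$ cuts when placed next. Apply (R4) and the observation to the current graph. The credit is at least $j+2$, and at least $j+3$ if another cut remains. Since $q\ge2$, it is at least 4.

Otherwise $F_i$ holds $t_1$. By minimality of $Y$, we have $w(F_i)\le t_1$. So the weight through $F_i$ is less than $2t_1$, and $t_2$ lies beyond it. Pass through $F_i$ with credit at least 1, and apply the observation to the remainder for credit at least 3. □

*Proof of Theorem 2.* A cluster consisting of a vertex or an edge has a sweep with credit $q+2$ by (R3), so it needs at most $m-1$ splits. Now consider a near-triangulation. For $m=2$, the observation in Lemma 4 gives credit at least 3, so Lemma 1 gives at most one split. For $m\ge3$, Lemmas 1 and 4 give at most
$$\left\lfloor\frac{3q-2}{2}\right\rfloor=\left\lfloor\frac{3m-5}{2}\right\rfloor=m-1+\left\lfloor\frac{m-3}{2}\right\rfloor$$
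splits. Summing over the clusters proves the first assertion.

The argument did not use maximality of the clustering. Applied to all of $G$, it gives $s^*\le\lfloor(3k-5)/2\rfloor$ for every near-triangulation and $k\ge3$. Proposition 1(1) attains this value. □

## 6. Conclusion and Future Work

In the county-level model, weak split duality has a converse for triangulated clusters. The gap is at most $d(k-c)/2$, so within this class an unbounded gap for fixed $k$ requires long chains of cut vertices. Without cut vertices, strong duality holds for clusters of size at most four, and a cluster of size five can violate it. We have not checked how many clusters in the census instances satisfy these hypotheses.

Three questions remain. What is the best factor for odd $d\ge3$? Which bound holds when four or more counties meet at a point, or when a cluster surrounds a hole? Proposition 1(3) shows that some restriction on the faces is necessary. Finally, under what conditions on the tracts can the county-level plans constructed here be drawn without further splits?
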